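# A Cancellation Proof for Higher-Dimensional Potential Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential heuristic scores a state by adding up the weights of its features. For planning tasks in transition normal form, Pommerening, Helmert, and Bonet characterized the admissible and consistent weights with $O(nd^{k+1})$ linear constraints per operator. Here $n$ is the number of variables, $d$ bounds their domain sizes, and $k$ is the induced width of the operator's context-dependency graph. We derive this characterization, with the same constraints and bounds, from one identity in which all auxiliary unknowns cancel. The result for binary features is the case $k=0$, and fixed-parameter tractability follows with treewidth and domain size as parameters. We also show that treewidth alone is not a sufficient parameter if domain sizes are unbounded.

## Introduction

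Potential heuristics (Pommerening et al. 2015) reduce the design of a heuristic to the choice of one weight per feature. A linear program can make this choice if consistency, which asks for one inequality per transition, can be expressed with few constraints.

Pommerening, Helmert, and Bonet (2017), PHB in the following, show that this is possible for binary features and, more generally, whenever the *context-dependency graphs* of the operators have bounded treewidth. Their general argument has four layers. It starts from the correctness of bucket elimination (Dechter 2003), lifts the algorithm to symbolic expressions, relaxes the resulting equations to inequalities, and bounds the size of the output. Guestrin et al. (2003) use the same kind of linear program for factored MDPs and justify it by induction over the elimination steps.

In this paper we write the constraints down directly and add them up. The auxiliary unknowns cancel, whatever their values, and the consistency inequality remains. This gives one direction of the characterization. Evaluating the same sum in one greedily chosen state gives the other. Cancelling cost shifts and greedy assignments are both classical ideas (Bertelè and Brioschi 1972; Guestrin and Gordon 2002; Cooper and Schiex 2004). Our contribution is a short proof in which they replace all four layers.

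After fixing notation, we prove the characterization for tasks in transition normal form and features of any size (PHB's Theorems 5 and 6). We then deduce fixed-parameter tractability and the binary case (their Corollary 1 and Theorem 1). Their corollary names only treewidth as a parameter, whereas ours also names domain size, and we prove that this correction is necessary. We close with a comparison to earlier proofs.

## Background

A planning task $\Pi=\langle\mathcal V,\mathcal O,s_{\mathrm I},s_\star\rangle$ in *transition normal form* (TNF) has $n$ variables $V\in\mathcal V$, each with a non-empty domain $\mathit{dom}(V)$ of size at most $d$. States assign a value to every variable, and $s_\star$ is the only goal state. An operator $o\in\mathcal O$ has a cost $\mathit{cost}(o)\ge0$, a precondition and an effect. The latter two are assignments to the same set of variables $\mathit{vars}(o)$. We write $\mathcal S_o$ for the set of states that agree with the precondition. Overwriting $s\in\mathcal S_o$ with the effect yields the successor $s[o]$.

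A *feature* $f$ is a conjunction of facts $\langle V,v\rangle$. Its *size* is the number of these facts, and $\mathit{vars}(f)$ is the set of their variables. Weights $w:\mathcal F\to\mathbb R$ for a finite feature set $\mathcal F$ define the *potential heuristic*
$$\varphi(s)=\sum_{f\in\mathcal F}w(f)\,[s\models f].$$
It is *admissible* if $\varphi(s)$ never exceeds the cost of a path from $s$ to $s_\star$. It is admissible and *consistent* iff
$$\varphi(s_\star)\le 0 \tag{1}$$
and, for every operator $o$,
$$\varphi(s)-\varphi(s[o])\le \mathit{cost}(o)\qquad\text{for all } s\in\mathcal S_o. \tag{2}$$
Indeed, (2) defines consistency and (1) is necessary for admissibility. Summing (2) along a path to the goal and adding (1) gives admissibility.

The *context* of a feature $f$ for operator $o$ is $\mathit{vars}(f)\setminus\mathit{vars}(o)$ if $f$ mentions a variable of $o$, and empty otherwise. The change
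$$\Delta_o(f,s)=[s\models f]-[s[o]\models f]$$
depends on $s\in\mathcal S_o$ only through the context of $f$. In the first case this holds because $o$ fixes the old and new values of $\mathit{vars}(o)$ and preserves all others. In the second case the change is $0$. The *context-dependency graph* $G_o$ has vertex set $\mathcal V$ and joins two distinct variables iff some context contains both.

Let $\langle V_1,\dots,V_n\rangle$ be an ordering of $\mathcal V$. The *induced graph* arises from $G_o$ by turning the earlier neighbors of $V_j$ into a clique, for $j=n,\dots,1$. Let $P_j$ be the set of earlier neighbors of $V_j$ in the induced graph. This set is a clique, since $V_j$ gains no neighbors once its turn has come. The *induced width* is $\max_j|P_j|$, and its minimum over all orderings is the *treewidth*.

## High-Dimensional Potential Heuristics

Constraint (1) is a single linear inequality, so only (2) needs work. Fix an operator $o$ and an ordering along which $G_o$ has induced width $k$. We have $\mathcal S_o=D_1\times\dots\times D_n$, where $D_i$ contains only the precondition value if $V_i\in\mathit{vars}(o)$ and $D_i=\mathit{dom}(V_i)$ otherwise. All assignments below take their values in these sets.

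### The Constraints

Introduce an unknown $z_j(p)$ for each $j\in\{1,\dots,n\}$ and each assignment $p$ to $P_j$. Abbreviate $z_j(s|_{P_j})$ as $z_j(s)$, and let $z_0(s)=\mathit{cost}(o)$. We use two kinds of *terms*:

- $w(f)\Delta_o(f,s)$ for $f\in\mathcal F$, whose *scope* is the context of $f$;
- $z_j(s)$ for $1\le j\le n$, whose scope is $P_j$.

The *level* of a term is the largest index of a variable in its scope, or $0$ if the scope is empty. Let $L_i(s)$ be the sum of all terms of level $i$. The constraints for $o$ are
$$L_i(s)\le z_i(s)\qquad\text{for } 0\le i\le n \text{ and } s\in\mathcal S_o. \tag{3}$$

Every scope is a clique of the induced graph, so a scope of level $i\ge1$ lies in $P_i\cup\{V_i\}$. We may therefore write $L_i(s)=L_i(p,v)$, where $p=s|_{P_i}$ and $v$ is the value of $V_i$ in $s$. Hence (3) contains at most $d^{k+1}$ different inequalities for each $i\ge1$. For $i=0$ it contains one, as neither side depends on $s$.

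*Example.* Suppose the contexts are the edges of a cycle $V_1V_2V_3V_4$, and let $t_{ij}$ be the sum of the feature terms with context $\{V_i,V_j\}$. Leaving out the variables of $o$, the constraints are
$$\begin{aligned}
t_{14}(v_1,v_4)+t_{34}(v_3,v_4)&\le z_4(v_1,v_3)\\
t_{23}(v_2,v_3)+z_4(v_1,v_3)&\le z_3(v_1,v_2)\\
t_{12}(v_1,v_2)+z_3(v_1,v_2)&\le z_2(v_1)\\
z_2(v_1)&\le z_1\\
z_1&\le\mathit{cost}(o).
\end{aligned}$$
Each $z_j$ occurs once on either side, so the five lines add up to (2).

### Correctness

Every term has exactly one level, so $\sum_{i=0}^nL_i(s)=\varphi(s)-\varphi(s[o])+\sum_{j=1}^nz_j(s)$. For all $w$, all $z$ and all $s\in\mathcal S_o$, we thus have
$$\mathit{cost}(o)-\bigl(\varphi(s)-\varphi(s[o])\bigr)=\sum_{i=0}^n\bigl(z_i(s)-L_i(s)\bigr). \tag{4}$$

If (3) holds, then every summand on the right is non-negative, and (2) follows.

Conversely, let $w$ satisfy (2). The level of $z_j$ is less than $j$, so $L_i$ mentions $z_j$ only if $j>i$. For $i=n,\dots,1$ we can therefore set
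$$z_i(p)=\max_{v\in D_i}L_i(p,v),$$
which satisfies (3) for $i\ge1$. Now build a state $s^*\in\mathcal S_o$: for $i=1,\dots,n$, give $V_i$ a value that attains this maximum for the values already given to $P_i$. In $s^*$, all summands of (4) with $i\ge1$ vanish. The remaining summand $z_0-L_0$ thus equals the left side, which is non-negative by (2). This is the single constraint for $i=0$.

Applying this to every operator, each with its own unknowns $z$, proves the characterization.

**Theorem 1.** *Let $\Pi$ be a task in TNF with $n$ variables of domain size at most $d$, and let $\mathcal F$ be a set of features of any sizes. For each operator $o$, fix an ordering of the variables and let $k_o$ be the induced width of $G_o$ along it. Then $w$ defines an admissible and consistent potential heuristic iff it extends to a solution of (1) and the constraints (3) for all operators.*

*Operator $o$ contributes at most $nd^{k_o+1}+1$ constraints and $nd^{k_o}$ auxiliary unknowns. Each constraint mentions at most $|\mathcal F|+n$ unknowns.*

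### Parametrized Tractability

Given the orderings, we can list the constraints in polynomial time per constraint by enumerating the assignments to each $P_i\cup\{V_i\}$. To find the orderings we use the same result as PHB. For a graph of treewidth $k$, an optimal tree decomposition, and hence an ordering of induced width $k$, can be computed in time $g(k)$ times a polynomial, where $g$ is a computable function (Bodlaender 1996).

**Corollary 1.** *Let $\Pi$ be a task in TNF with features $\mathcal F$, and let $k^*$ be the largest treewidth of a graph $G_o$. Linear constraints that characterize the admissible and consistent weights can be computed in time $g(k^*)\,d^{k^*+1}$ times a polynomial in the input size. The problem is thus fixed-parameter tractable in $(k^*,d)$, and in $k^*$ if domain sizes are bounded.*

If no feature has more than two facts, then no context has more than one variable. The graphs $G_o$ have no edges, and Theorem 1 applies with $k_o=0$.

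**Corollary 2.** *For a task in TNF and features of size at most 2, the admissible and consistent weights are the projection of a system of at most $|\mathcal O|(nd+1)+1$ linear constraints, each with at most $|\mathcal F|+n$ unknowns.*

## Intractability

This section explains why domain size appears in Corollary 1. The proofs above do not depend on it.

For $r\ge2$, consider a task with a binary variable $M$ and variables $X_1,\dots,X_r$ with a common domain $D$. Its only operator changes $M$ from $0$ to $1$, and its goal state has $M=1$. The features are $\langle M,0\rangle\wedge\langle X_i,u\rangle\wedge\langle X_j,v\rangle$ for all $i<j$ and $u,v\in D$. The context-dependency graph is a clique on the $X_i$ plus an isolated vertex, so its treewidth is $r-1$.

Let $\varphi_w(x)$ be the potential of the state with $M=0$ and values $x\in D^r$. States with $M=1$ have potential $0$. Hence $w$ is admissible and consistent iff $\varphi_w(x)$ is at most the operator cost for all $x$.

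We use the following bound of Kaibel and Weltge (2015, proof of Theorem 1). Call a pair $(a,x)$ of vectors in $\{0,1\}^N$ *disjoint* if $a\cdot x=0$. Call a set $R$ of disjoint pairs *valid* if $a\cdot x'\ne1$ for all $(a,x),(a',x')\in R$. Then at least $1.5^N$ valid sets are needed to cover all disjoint pairs. The way we apply this bound is due to Yannakakis (1991) and Fiorini et al. (2012).

**Theorem 2.** *In the task above, let $D=\{0,1\}^m$ with $m\ge1$, so that $d=2^m$, and let the operator cost be $0$. Every system of linear inequalities that projects to the admissible and consistent weights has at least $d^{r/2}$ inequalities.*

**Proof:** View $x\in D^r$ as a vector of $N=rm$ bits. For $a\in\{0,1\}^N$, every monomial of $(1-a\cdot x)^2$ depends on at most two of the $X_i$. So there are weights $w_a$ with $\varphi_{w_a}(x)=-(1-a\cdot x)^2$ for all $x$. These weights are admissible and consistent.

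Let $Ay\le b$ be a system as in the statement, and let $y_a$ be a solution that extends $w_a$. For each $x$, the maximum of $\varphi_w(x)$ over all solutions is $0$, attained at $w=0$. LP duality gives a vector $\lambda_x\ge0$ with $-\varphi_w(x)=\lambda_x\cdot(b-Ay)$ identically in $y$. In particular,
$$(1-a\cdot x)^2=\lambda_x\cdot(b-Ay_a).$$
For each row $t$, let $R_t$ contain the disjoint pairs $(a,x)$ for which entry $t$ is positive in both $\lambda_x$ and $b-Ay_a$. Both vectors are non-negative, so the equation shows that the sets $R_t$ are valid and cover all disjoint pairs. There are thus at least $1.5^{rm}\ge d^{r/2}$ rows. $\square$

For fixed $r$, the task and its features have encoding size $O(d^3)$. An algorithm with running time $g(k^*)\cdot(\text{input size})^c$ therefore cannot write down the constraints if $r>6c$ and $d$ is large. PHB's Corollary 1 must be read with domain size bounded or included in the parameter, which is also what their size bounds give.

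The same tasks reprove PHB's Theorem 2, that testing consistency is coNP-complete for features of size at most 3. Let $D$ be the vertex set of a simple graph. Give a feature weight $1$ if $u$ and $v$ are adjacent and weight $0$ otherwise, and let the operator cost be $\binom r2-1$. Consistency fails iff the graph has a clique of size $r$, which is NP-hard to decide (Karp 1972). Membership in coNP holds because one transition witnesses a violation. (PHB's reduction has the advantage of using small domains.)

## Relation to Bucket Elimination

We first check that Theorem 1 concerns PHB's own linear program, and not only one of the same size. Their algorithm puts each function into the bucket of its last variable. It gives the function produced by bucket $i$ the scope $S_i$, the union of all scopes in that bucket with $V_i$ removed. Each value of this function is an unknown, bounded from below by the sum of the bucket for every value of $V_i$.

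**Proposition 1.** *For every operator and ordering, PHB's constraints coincide with (3), up to repeated constraints and one redundant unknown.*

**Proof:** We show $S_i=P_i$ for $i=n,\dots,1$. If this holds for all larger indices, then bucket $i$ contains exactly our terms of level $i$, so $S_i\subseteq P_i$. Now let $U\in P_i$. Like every edge of the induced graph, $\{U,V_i\}$ lies in some scope. Take such a scope of least level $\ell\ge i$. If $\ell>i$, then $P_\ell$ contains both variables and has a smaller level. So $\ell=i$ and $U\in S_i$.

The constraints for $i\ge1$ therefore agree. Variables of $o$ are isolated and give $0\le z_i$ in both systems. For $i=0$, PHB bound the sum of the level-0 terms $z_j$ by one more unknown and use it in place of that sum. Eliminating this unknown gives $L_0\le\mathit{cost}(o)$. $\square$

The saving thus lies in what has to be proved about the constraints. Proofs by elimination follow a sequence of intermediate problems and show that each step preserves their maximum. This is the route of PHB, of Guestrin et al. (2003), and of the formal verification by Schäffeler and Abdulaziz (2024). Identity (4) holds for arbitrary $z$, so we need no intermediate problems and no invariant. We never move a maximum through a sum or determine which partial optimum $z_i$ represents. Since we fix $w$ before taking any maximum, we also need neither symbolic expressions nor a theorem that relaxes equations to inequalities.

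A second route proves that a linear program over local distributions on a tree decomposition is exact (Bienstock and Muñoz 2015; Kolman and Koutecký 2015). Constraints like (3) then arise by duality. The closest work on this side is by Choudhary, Dey, and Sahinidis (2026), who prove exactness for binary variables by constructing primal and dual solutions with complementary slackness. Our pair $(z,s^*)$ is a certificate of the same kind, but (4) checks it without a tree decomposition or a second linear program.

The individual steps of our proof have known sources. Computing maxima backwards and choosing values forwards is nonserial dynamic programming (Bertelè and Brioschi 1972). Guestrin and Gordon (2002) interpret the auxiliary unknowns as rewards that one subsystem loses and its parent gains. Directional soft arc consistency combines such cost shifts with a greedy assignment to solve tree-structured problems (Cooper and Schiex 2004).

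## Conclusion

For tasks in TNF, the linear characterization of admissible and consistent potential heuristics follows from one identity: the slack of a transition is the sum of the slacks of $n+1$ local constraints. The local constraints therefore imply consistency. For the converse, it suffices to make all but one of them tight in a single state. Induced width and domain size together bound the size of the system, and the dependence on domain size cannot be removed.
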